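# Beyond the Midpoint: Minimax Regret in Offline Planning with Partially Identified Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When offline data do not cover every state–action pair, the rewards of a Markov decision process (MDP) are known only up to intervals. A natural goal is then the policy with the smallest worst-case regret. Computing it is NP-hard, but planning with the interval midpoints comes within a factor of two. Whether this factor can be improved has been open since 2006, even for deterministic dynamics, where the problem is the interval minmax regret shortest path problem on an acyclic graph. We settle the question for finite-horizon MDPs with known transitions. For deterministic dynamics, we give a polynomial-time approximation scheme. It rests on showing that the adversary's value functions can be replaced, at small total cost, by members of an explicit family of polynomial size. For stochastic dynamics, we show that the factor two is optimal unless P = NP, already with three periods. Randomized policies do not remove this barrier unless NP = RP.

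**Keywords:** Offline reinforcement learning; Partial identification; Minimax regret; Approximation scheme; Robust shortest path

## 1 Introduction

Offline reinforcement learning (RL) chooses a policy from data collected in advance. If some actions were never tried, no sample size reveals their rewards, and prior knowledge can only confine them to intervals. The same happens when rewards are elicited from a user through a few bound queries (Regan and Boutilier, 2009).

A pessimistic learner plans with the lower end of each interval. This is easy, but it can sacrifice a large possible gain to avoid a small possible loss. The minimax regret criterion (Savage, 1951; Manski, 2007) instead compares a policy with the best policy under the same rewards.

Regret is much harder to optimize in a sequential problem. The worst rewards depend on the whole policy, and the competing policy may visit entirely different states. The learner's own state is therefore not enough for dynamic programming. The standard remedy is to plan with the midpoints, which at most doubles the minimax regret (Kasperski and Zieliński, 2006; Conde, 2010). Whether an efficient algorithm can do better is a long-standing question; see the surveys of Aissi et al. (2009) and Kasperski and Zieliński (2016). We show that the answer depends on whether the transitions are random.

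### 1.1 Main Results and Contributions

First, for deterministic dynamics and any fixed $\varepsilon>0$, we compute in polynomial time a deterministic policy within a factor $1+\varepsilon$ of the minimax regret (Theorem 1). To our knowledge, no ratio below two was known for general acyclic graphs. The problem is strongly NP-hard (Averbakh and Lebedev, 2004), so a running time polynomial also in $1/\varepsilon$ would imply P = NP.

Second, we derive a finite-sample guarantee that needs no coverage condition. Its leading term is $1+\varepsilon$ times the minimax regret over the identified set (Corollary 1).

Third, for stochastic dynamics, we prove that the midpoint policy has the best constant ratio attainable in polynomial time (Theorem 2).

### 1.2 Related Literature

***Regret in uncertain MDPs.*** Xu and Mannor (2009) prove NP-hardness for polytopes of rewards. Regan and Boutilier (2009) give exact methods based on constraint generation. Ahmed et al. (2013) and Rigter et al. (2021) develop sampling and dynamic programming methods for related models. These works do not determine the best polynomial-time ratio.

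***Interval minmax regret paths.*** Kasperski and Zieliński (2007) give a fully polynomial scheme for series-parallel graphs. Chassein and Goerigk (2015) give instance-dependent bounds for the midpoint solution, whose worst-case ratio remains two. Mastin et al. (2015) compute the best *distribution* over paths in polynomial time. Its regret can be half that of the best single path.

***Techniques.*** Keeping older information at coarser precision is the idea behind the exponential histograms of Datar et al. (2002). Bansal et al. (2006) approximate monotone profiles by step functions inside a dynamic program. Batra et al. (2018) keep a state space polynomial by storing little information per scale. Our lower bound uses the PCP theorem (Arora et al., 1998), the selector argument of Selman (1979), and the isolation theorem of Valiant and Vazirani (1986).

Section 2 gives the model and the baselines. Section 3 constructs the family of value functions, Section 4 states the algorithm and theorems, and Section 5 discusses what remains open. Proofs are in the Supplemental Materials.

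## 2 Models and Assumptions

### 2.1 Background

Consider an MDP with $T$ periods and disjoint finite state sets $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T=\{s_T\}$, all of whose states are reachable. Let $\mathcal E_t$ be the state–action pairs of period $t$. Each leads from a state of $\mathcal S_{t-1}$ to a known distribution on $\mathcal S_t$. Every nonterminal state has an action, and there are $n$ pairs in total. All input numbers are rational.

**Assumption 2.1 (Interval rewards).** The mean reward of each pair $e$ is known only to satisfy $r_e\in[L_e,U_e]$. We write $w_e=U_e-L_e$.

Identify a Markov policy with its occupancy vector $x$, where $x_e$ is the probability of using $e$. Its worst-case regret is

$$\operatorname{Reg}(x)=\max_{L\le r\le U}\ \max_y\ \langle r,y-x\rangle,$$

where $y$ ranges over policies. Let $\mathrm{OPT}$ be the minimum over deterministic policies.

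The next assumption is in force except in Proposition 1(i) and Theorem 2.

**Assumption 2.2 (Deterministic dynamics).** Every pair has a single successor.

A pair is then an edge $e=(u,v)$ with head $v$, and parallel edges are allowed. A deterministic policy is a path from $s_0$ to $s_T$. We write $x_t$ for the period-$t$ edge of $x$, and $g(y)=\sum_{e\in y}g_e$ for any edge vector $g$. Every shortest path instance on an acyclic graph takes this form after negating lengths and inserting edges of known reward zero.

### 2.2 Baseline Methods: Pessimistic and Midpoint Approaches

The *pessimistic* policy is optimal for the rewards $L$. The *midpoint* policy is a deterministic optimal policy for $(L+U)/2$. The following facts are known (Kasperski and Zieliński, 2006; Conde, 2010).

**Proposition 1.** *(i) If $p$ is the midpoint policy, then every policy $z$ satisfies*

$$\sum_e w_e|p_e-z_e|\le2\operatorname{Reg}(z),\qquad \operatorname{Reg}(p)\le2\operatorname{Reg}(z).$$

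*(ii) For a path $x$, let $r^x$ equal $L$ on $x$ and $U$ elsewhere. Then $\operatorname{Reg}(x)=\max_y r^x(y)-L(x)$.*

### 2.3 Limitations of Baseline Methods

**Example 1.** Let $T=1$. With intervals $[1,1]$ and $[0,b]$, where $b\ge2$, pessimism has regret $b-1$ while $\mathrm{OPT}=1$. With intervals $[0,2]$, $[0,2]$ and $[1-\gamma,1-\gamma]$, where $0<\gamma<1$, the midpoint policy has regret $2$ while $\mathrm{OPT}=1+\gamma$.

Comparison with the best randomized policy cannot prove a better ratio either. With two intervals $[0,1]$, that policy has regret $1/2$ while $\mathrm{OPT}=1$.

## 3 A Value-Function Sketching Framework

### 3.1 Motivations

By Proposition 1(ii), a learner building a path $z$ must track the adversary's best $r^z$-reward from $s_0$ to every state of the current period. There can be exponentially many such value functions. Three observations reduce their number.

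First, the known rewards $U$ are nearly correct on any competing path that overlaps little with $z$. Only a few edge-disjoint paths can overlap much with a given stretch of $z$. We record these paths and call them *lanes*.

Second, after a normalization, values along a lane are increasing up to a small total decrease. One recorded upper bound therefore serves for many neighboring states.

Third, an old bound matters only to competing paths that have avoided every lane since then. Its error can be charged to the whole intervening stretch, so old bounds may be coarse.

### 3.2 Sketches

Fix $\varepsilon\in(0,1]$ and let $\alpha=1/\lceil172/\varepsilon\rceil$.

***Normalization.*** Append periods of known reward zero until $T\ge2$ is a power of two. Let $\rho_0$ be the regret of the midpoint path, and return that path if $\rho_0=0$. Otherwise divide all endpoints by $\alpha\rho_0/T$ and round them down to integers. Let $p$ be the midpoint path of the rounded instance and $\rho$ its regret there. Return $p$ if $\rho=0$.

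Let $\Phi(v)$ be the largest $r^p$-reward of a path from $s_0$ to $v$. Add $\Phi(u)-\Phi(v)$ to both endpoints of the interval of every edge $(u,v)$. This reward shaping changes no regret, and it ensures

$$L_e\le0\ \text{ for all }e,\qquad U_e\le0\ \text{ for }e\notin p,\qquad L(p)=-\rho. \tag{1}$$

Set

$$k=\alpha^{-2},\quad K=4\alpha^{-3},\quad \eta=\alpha^3/6,\quad M=336\alpha^{-6}\log_2T,\quad B=35k\rho.$$

A *dyadic interval* is a set obtained from $\{1,\dots,T\}$ by zero or more halvings.

**Definition 1 (Sketch).** A sketch with horizon $t\in\{0,\dots,T\}$ has three parts.

1. *Lanes*, specified by a list of pairs of states. Lane $0$ is $p$. Lane $j$ maximizes $U$ among paths that join the $j$th pair and share no edge with earlier lanes. Ties are broken lexicographically. Lists for which no such path exists are discarded.
2. *Cells*: a partition of $\{1,\dots,t\}$ into dyadic intervals $I_1<\dots<I_m$, together with powers of two $h_1\ge\dots\ge h_m\ge1$.
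3. *Caps*: an integer multiple $c(\ell,i)$ of $h_i$ for each lane $\ell$ and each cell $I_i$ in which $\ell$ has an edge.

Let $c(v)$ be the smallest $c(\ell,i)$ such that $v$ is the head of an edge of $\ell$ in $I_i$. Put $c(v)=\infty$ if there is none. The *value function* of the sketch is given by $f(s_0)=0$ and, for $v\in\mathcal S_s$,

$$f(v)=\begin{cases}\min\Big\{c(v),\ \max_{e=(u,v)}[f(u)+U_e]\Big\},&1\le s\le t,\\[4pt] \max_{e=(u,v)}[f(u)+r^p_e],&s>t.\end{cases}\tag{2}$$

A sketch is *small* if:

- its list has at most $K$ pairs;
- at most $M$ dyadic intervals properly contain a cell;
- all $h_i$ and $|c(\ell,i)|$ are at most $B$;
- $|c(\ell,i)-c(\ell,i+1)|\le3h_i/\eta$ whenever both caps are defined.

Let $\mathcal F$ be the set of value functions of small sketches.

**Lemma 1.** *There are $n^{O(\varepsilon^{-9}\log(2/\varepsilon))}$ small sketches, and $\mathcal F$ can be listed in that many arithmetic operations.*

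## 4 Minimax Regret Strategies

### 4.1 An Approximation Scheme for Deterministic Dynamics

For $e\in\mathcal E_t$ and functions $f,f'$ on states, define

$$\Delta(e,f,f')=\max_{e'=(u,v)\in\mathcal E_t}\big[f(u)+U_{e'}-w_e\mathbf 1\{e'=e\}-f'(v)\big].$$

For a path $x$ and $g_0,\dots,g_T\in\mathcal F$, define

$$\operatorname{Cert}(x,g)=g_T(s_T)+\sum_{t=1}^T\big[\Delta(x_t,g_{t-1},g_t)-L_{x_t}\big].$$

Telescoping along any path $y$ gives $r^x(y)\le g_T(s_T)+\sum_t\Delta(x_t,g_{t-1},g_t)$. Hence

$$\operatorname{Reg}(x)\le\operatorname{Cert}(x,g). \tag{3}$$

Unlike the regret, this certificate can be minimized by dynamic programming.

**Algorithm 1: Sketched regret minimization**

1. Normalize the instance and list $\mathcal F$.
2. Form a graph on the pairs $(v,f)$, where $v$ is a state and $f\in\mathcal F$.
3. For each edge $e=(u,v)$ and all $f,f'\in\mathcal F$, add an arc from $(u,f)$ to $(v,f')$ of length $\Delta(e,f,f')-L_e$.
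4. Find a shortest path from any $(s_0,f)$ to any $(s_T,f')$, with terminal cost $f'(s_T)$.
5. Return the MDP edges used by this path.

The main step of the analysis shows that an optimal path has an accurate certificate.

**Proposition 2.** *In the normalized instance, every optimal path $z$ admits $g_0,\dots,g_T\in\mathcal F$ with $\operatorname{Cert}(z,g)\le\operatorname{Reg}(z)+28\alpha\rho$.*

**Theorem 1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 returns a deterministic policy $\widehat x$ with*

$$\operatorname{Reg}(\widehat x)\le(1+\varepsilon)\,\mathrm{OPT}.$$

*Its running time is $n^{O(\varepsilon^{-9}\log(2/\varepsilon))}$ times a polynomial in the input length.*

Now suppose the data contain a fixed number $N_e\ge1$ of independent rewards in $[0,1]$ for each pair in a set $\mathcal C$. The other pairs have only valid prior intervals. The *identified set* fixes the true means on $\mathcal C$ and lets the other means range over their intervals. Write $\operatorname{Reg}_\infty$ and $\mathrm{OPT}_\infty$ for the worst-case and minimax regret over this set.

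**Corollary 1.** *Let $\delta\in(0,1)$ and $b_e=\sqrt{\log(2n/\delta)/(2N_e)}$. Run Algorithm 1 with intervals of radius $b_e$ around the sample means on $\mathcal C$, and prior intervals elsewhere. With probability at least $1-\delta$,*

$$\operatorname{Reg}_\infty(\widehat x)\le(1+\varepsilon)\Big(\mathrm{OPT}_\infty+4\max_y\sum_{e\in y\cap\mathcal C}b_e\Big).$$

The first term is the best guarantee of a deterministic policy when the covered means are known exactly. The second is sampling error and vanishes as the counts grow.

### 4.2 A Barrier for Stochastic Dynamics

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Suppose a polynomial-time algorithm returns a policy with regret at most $(2-\varepsilon)\mathrm{OPT}$ for every three-period MDP satisfying Assumption 2.1.*

*(i) If its policies are deterministic, then P = NP.*

*(ii) If its policies may be randomized, then NP = RP.*

In part (ii), the benchmark is still the best deterministic policy. Proposition 1(i) shows that the constant two is exact in both parts.

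## 5 Discussion

***Deterministic versus stochastic dynamics.*** A deterministic competitor follows one path, so the errors in its value can be charged to disjoint stretches of time. A stochastic competitor averages over many branches that share uncertain rewards. These branches can encode the constraints of a hard satisfiability problem.

***Running time.*** The exponent in Theorem 1 is large, and the algorithm is not practical as stated. We do not know whether time $C(\varepsilon)\,n^{O(1)}$ is possible.

***Other models.*** The scheme uses the ordering of periods and a separate interval for each pair. Shortest paths in graphs with cycles, rewards tied across periods, and uncertain transitions are not covered.

---

# Supplemental Materials

## A Proofs and Auxiliary Lemmas

For a sequence $a_t$ indexed by periods, we write $a(I)=\sum_{t\in I}a_t$, and similarly $a(s,t]$ and $a[s,t]$. Empty sums are zero. One path *avoids* another if they share no edge.

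### A.1 Proof of Proposition 1

Let $\bar r=(L+U)/2$ and $d(x,y)=\frac12\sum_ew_e|x_e-y_e|$. Maximizing over each reward separately gives

$$\operatorname{Reg}(x)=\max_y\big[\langle\bar r,y-x\rangle+d(x,y)\big].$$

Since $\langle\bar r,p-z\rangle\ge0$, taking $y=p$ gives $\operatorname{Reg}(z)\ge d(p,z)$. The triangle inequality then gives

$$\operatorname{Reg}(p)\le\operatorname{Reg}(z)+\langle\bar r,z-p\rangle+d(p,z)\le2\operatorname{Reg}(z).$$

For (ii), the vector $y-x$ is nonpositive on $x$ and nonnegative elsewhere. So $r^x$ maximizes $\langle r,y-x\rangle$ for every $y$. ∎

### A.2 Proof of Lemma 1

Let $\theta=\alpha\rho_0/T$. In the original units, rounding lowers each of $r^x(y)$ and $L(x)$ by an amount in $[0,\alpha\rho_0]$. It therefore changes every path's regret by at most $\alpha\rho_0$. By Proposition 1,

$$\theta\rho\le2(\mathrm{OPT}+\alpha\rho_0)\le3\rho_0. \tag{4}$$

Thus $\rho\le3T/\alpha$ and $B=O(T\alpha^{-3})$.

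There are $T+1$ horizons and at most $(K+1)(n+1)^{2K}$ lists.

The dyadic intervals that properly contain a cell form an ancestor-closed subtree with at most $M$ nodes. Two bits per node specify this subtree, which together with the horizon determines the cells. Hence there are at most $4^{M+1}$ partitions, each with $m\le M+1$ cells. The monotone sequence $(h_i)$ has at most $2^{m}B$ possibilities.

A lane meets consecutive cells. Its last cap has at most $2B+1$ possibilities. Given $c(\ell,i+1)$, the cap $c(\ell,i)$ has at most $7/\eta$ possibilities, because it is a multiple of $h_i$. All caps together therefore have at most

$$\big[(2B+1)(7/\eta)^M\big]^{K+1}$$

possibilities. Since $T\le n$, the product of these counts is $n^{O(\alpha^{-9}\log(1/\alpha))}$.

The counting also gives an enumeration. Each lane and each function (2) is computed by dynamic programming. ∎

### A.3 Lemma 2 and its Proof

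In Sections A.3–A.5 we work in the normalized instance and fix an optimal path $z$. Let $D(u,v)$ be the largest $r^z$-reward of a path from $u$ to $v$, and let $V(v)=D(s_0,v)$. Define the *mass* of period $t$ by

$$\mu_t=(w_{z_t}+w_{p_t})\mathbf 1\{z_t\ne p_t\}.$$

We have

$$\mu[1,T]\le2\rho,\qquad -L(z)\le2\rho,\qquad V(s_T)\le\rho. \tag{5}$$

The first bound is Proposition 1(i). The others follow from $V(s_T)-L(z)=\operatorname{Reg}(z)\le\rho$, together with $V(s_T)\ge L(p)=-\rho$ and $L(z)\le0$.

For a path $y$ from $u$ to $v$, define its *excess* by $\operatorname{ex}(y)=U(y)-D(u,v)$. Excess is subadditive under concatenation, and

$$\operatorname{ex}(y)\le U(y)-r^z(y)=w(y\cap z). \tag{6}$$

If $y$ avoids $p$, the right side is at most the mass of the periods of $y$.

We organize the periods into a tree of *blocks*, with root $\{1,\dots,T\}$. In each block $J$ with more than one period, choose a median period such that the parts before and after it each have mass at most $\mu(J)/2$. The children of $J$ are the median alone and those two parts, when nonempty. A block is *live at $t$* if

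$$\min J\le t\quad\text{and}\quad\mu(\max J,t]\le\mu(J)/\alpha.$$

Every ancestor of a live block is live.

**Lemma 2.** *There is a family of paths, called added lanes, each avoiding $p$ and owned by a block, with the following properties. Call an added lane live when its owner is live.*

*(a) At most $k$ added lanes have an edge in any period. Each added lane $\ell$ joins two states of $z$, and the part $z_\ell$ of $z$ between them satisfies $-r^z(\ell)\le-2L(z_\ell)$.*

*(b) For every $t$, the path $p$ and the added lanes live at $t$ are the lanes generated by some list in Definition 1.*

*(c) If $\kappa_t$ added lanes are live at $t$, then $\sum_t\mu_t\kappa_t\le4\rho/\alpha^2$.*

*(d) There are $\beta_t\ge0$ with $\beta[1,T]\le12\alpha\rho$ such that the following holds. Every path $y$ from $\mathcal S_s$ to $\mathcal S_t$ that avoids $p$ and the added lanes live at $t$ has $\operatorname{ex}(y)\le\beta(s,t]$.*

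*Proof.* Process the blocks with parents before children. At block $J$, call a path *available* if it lies within $J$ and avoids $p$ and all lanes owned by $J$ or its ancestors. Repeat the following step while these blocks own fewer than $k$ lanes in total and some available path has excess greater than $\alpha\mu(J)$.

By (6), such a path contains an edge of $z$. Delete its parts before its first edge of $z$ and after its last. These parts have nonpositive excess, so what remains still has excess greater than $\alpha\mu(J)$. Among available paths with the same endpoints as this remainder, take the one maximizing $U$, breaking ties lexicographically. Add it as a lane $\ell$ with owner $J_\ell=J$.

Every added lane has $\operatorname{ex}(\ell)>\alpha\mu(J_\ell)$. The added lanes are pairwise edge-disjoint, because any two blocks are nested or disjoint. Therefore (5) and (6) give

$$\sum_\ell\mu(J_\ell)\le w(z\setminus p)/\alpha\le2\rho/\alpha. \tag{7}$$

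*Part (a).* The bound $k$ is part of the construction. Positive excess gives $U(\ell)\ge L(z_\ell)$. By (1), $w_e\le-L_e$ off $p$ and $L\le0$, so $w(\ell\cap z)\le-L(z_\ell)$. Now use $-r^z(\ell)=-U(\ell)+w(\ell\cap z)$.

*Part (b).* List the endpoints of the live added lanes in order of creation. Every added lane that $\ell$ had to avoid precedes it, because ancestors of live blocks are live. Every other preceding added lane belongs to a block disjoint from $J_\ell$. So Definition 1 selects $\ell$ from the same set of paths, by the same rule.

*Part (c).* The periods at which $J$ is live have total mass at most $\mu(J)+\mu(J)/\alpha\le2\mu(J)/\alpha$. Sum over lanes and apply (7).

*Part (d).* Call a period *crowded* if the blocks containing it own $k$ lanes in total. By (7), crowded periods have mass at most $2\rho/(\alpha k)=2\alpha\rho$. Put

$$\beta_t=\mu_t\big(5\alpha+\mathbf 1\{t\text{ is crowded}\}\big).$$

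Then $\beta[1,T]\le12\alpha\rho$.

We claim that any nonempty interval of periods splits into at most three consecutive pieces, each piece $A$ lying in a block $J$ with $\mu(J)\le2\mu(A)$. Take the smallest block containing the interval. If it is a singleton, we are done. Otherwise the interval contains its median. The interval then splits into that median, a suffix of a block, and a prefix of a block, where the last two may be empty.

For a nonempty suffix or prefix $A$, let $J$ be the smallest block containing $A$. Either $J$ is a singleton, or $A$ contains the median and one end of $J$. In both cases $\mu(J\setminus A)\le\mu(J)/2$, which proves the claim.

Split $(s,t]$ in this way, and consider the part of $y$ on a piece $A\subseteq J$.

- If $J$ is not live at $t$, its excess is at most $\mu(J)<\alpha\mu(\max J,t]\le\alpha\mu(s,t]$.
- If $J$ is live and processing at $J$ stopped at the limit $k$, every period of $A$ is crowded. Its excess is at most $\mu(A)$.
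- Otherwise this part was available when processing at $J$ ended. Its excess is at most $\alpha\mu(J)\le2\alpha\mu(A)$.

Summing over the pieces proves (d). ∎

### A.4 Lemma 3 and its Proof

We construct a sketch with horizon $t$ and value function $f_t$ for every $t$. Start from the sketch with horizon $0$ and an empty list, and put $\lambda(s_0)=0$. Given $f_{t-1}$, define integer labels

$$\lambda(v)=\max_{e=(u,v)}[f_{t-1}(u)+r^z_e],\qquad v\in\mathcal S_t. \tag{8}$$

Next let

$$\nu_t=\mu_t+\sum_{(u,v)}|\lambda(v)-\lambda(u)|,$$

where the sum runs over the period-$t$ edges of $p$ and of all added lanes.

Call a dyadic interval $I\subseteq[1,t]$ *settled at $t$* if it is a singleton or $\nu(I)\le\eta\,\nu(\max I,t]$. The sketch at time $t$ is defined as follows.

- Its lanes are $p$ and the added lanes live at $t$, as Lemma 2(b) permits.
- Its cells are the maximal settled intervals.
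- $h_i$ is the largest power of two not exceeding $\max\{1,\eta\,\nu[\min I_i,t]\}$.
- $c(\ell,i)$ is the largest label of a head of an edge of $\ell$ in $I_i$, rounded up to a multiple of $h_i$.

These choices use only labels up to period $t$, so the recursion is well defined.

**Lemma 3.** *Let $\Gamma_t=3\eta\,\nu[1,t]+\beta[1,t]$.*

*(a) On $\mathcal S_t$, we have $\lambda\le f_t\le V+\Gamma_t$.*

*(b) $\Gamma_T\le26\alpha\rho$ and $\nu[1,T]\le28k\rho$.*

*(c) The periods whose sketches are not small have total mass at most $2\alpha\rho$.*

*Proof. Lower bound in (a).* Consider a state in $\mathcal S_s$ with $1\le s<t$. Its cap cannot decrease between times $t-1$ and $t$, for three reasons.

- A lane that has an edge in period $s$ and is live at $t$ was also live at $t-1$.
- Settled intervals stay settled, so the cell containing $s$ can only grow.
- The grid size of that cell can only be multiplied by a power of two.

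By (2), it follows that $f_t\ge f_{t-1}$ on $\mathcal S_0,\dots,\mathcal S_{t-1}$. For $v\in\mathcal S_t$, both terms of the minimum in (2) are then at least $\lambda(v)$.

*Upper bound in (a).* We use induction on $t$, the case $t=0$ being trivial. By the induction hypothesis and (8), $\lambda\le V+\Gamma_{s-1}$ on $\mathcal S_s$ for $1\le s\le t$.

Starting at $v\in\mathcal S_t$, follow maximizing edges in (2) backward. Stop at the first state $u\in\mathcal S_s$ that has a finite cap or equals $s_0$; possibly $u=v$. The traced path $y$ avoids every lane of the sketch, because the heads of its edges have no caps. Lemma 2(d) gives

$$f_t(v)=f_t(u)+U(y)\le f_t(u)+D(u,v)+\beta(s,t]. \tag{9}$$

This suffices if $s=0$. Otherwise let $I_i$ be the cell containing $s$, and put $a=\nu[s,t]$.

If $I_i$ is a singleton, the cap of $u$ exceeds $\lambda(u)$ by at most $h_i-1\le\eta a$.

If not, $\nu(I_i)\le\eta a$. Labels on a lane then vary by at most $\eta a$ within the cell, and rounding adds at most $\eta(\nu(I_i)+a)\le2\eta a$.

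In both cases, $f_t(u)\le V(u)+\Gamma_{s-1}+3\eta\,\nu[s,t]$. Substituting in (9) and using $V(u)+D(u,v)\le V(v)$ proves the bound.

*Part (b).* By (8) and (a), every edge $e=(u,v)$ satisfies

$$\lambda(v)-\lambda(u)\ge r^z_e\ge L_e.$$

Let $\operatorname{TV}(y)$ be the total variation of the labels along $y$, and let $\Lambda=\lambda(s_T)$. By (a) and (5), $\Lambda\le\rho+\Gamma_T$.

If $d\ge g$ and $g\le0$, then $|d|\le d-2g$. Applying this with $g=L_e$ gives

$$\operatorname{TV}(p)\le\Lambda+2\rho,\qquad \operatorname{TV}(z)\le\Lambda+4\rho.$$

On an added lane we may take $g=r^z_e$, which is nonpositive by (1). The endpoints of the lane lie on $z$, so Lemma 2(a) gives $\operatorname{TV}(\ell)\le\operatorname{TV}(z_\ell)-4L(z_\ell)$. Each period is covered at most $k$ times, so these variations sum to at most $k(\Lambda+12\rho)$. Consequently,

$$\nu[1,T]\le2\rho+(\Lambda+2\rho)+k(\Lambda+12\rho)\le2k(13\rho+\Gamma_T).$$

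Since $6\eta k=\alpha$, we obtain $\Gamma_T\le\alpha(13\rho+\Gamma_T)+12\alpha\rho$. As $\alpha\le1/26$, this gives $\Gamma_T\le26\alpha\rho\le\rho$, and then $\nu[1,T]\le28k\rho$.

*Part (c).* The last two conditions for smallness always hold. Every lane starts on $z$, where $|\lambda|\le\operatorname{TV}(z)\le6\rho$. Its labels vary by at most $28k\rho$. Also $h_i\le\max\{1,28\eta k\rho\}\le\rho$. So grid sizes and caps are bounded in absolute value by $B$. Consecutive caps on a lane differ by at most

$$\nu[\min I_i,t]+h_i\le3h_i/\eta.$$

By Lemma 2(c), the periods with $\kappa_t>K$ have mass at most $\alpha\rho$.

It remains to bound the number $\tau_t$ of dyadic intervals that properly contain a cell at time $t$. Such an interval $I$ is neither a singleton nor settled. So either $t\in I$, or $t>\max I$ and $\nu(\max I,t]<\nu(I)/\eta$. For fixed $I$, the sum of $\nu_t$ over these times is at most $2\nu(I)/\eta$. Summing over the $\log_2T$ levels of nonsingleton intervals gives

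$$\sum_t\mu_t\tau_t\le\sum_t\nu_t\tau_t\le\frac{2\log_2T}{\eta}\,\nu[1,T]\le M\alpha\rho.$$

Thus the periods with $\tau_t>M$ also have mass at most $\alpha\rho$. ∎

### A.5 Proof of Proposition 2

Call $t$ *good* if its sketch is small, and *bad* otherwise. Time $0$ is good. Let $g_t=f_s$ for the last good $s\le t$, so that $g_t\in\mathcal F$. Put

$$\Delta_t=\Delta(z_t,g_{t-1},g_t),\qquad d_t=\max_{v\in\mathcal S_t}[g_t(v)-f_t(v)].$$

By (8) and Lemma 3(a), every $e=(u,v)\in\mathcal E_t$ satisfies

$$g_{t-1}(u)+r^z_e\le f_t(v)+d_{t-1}. \tag{10}$$

If $t$ is good, then $d_t=0$, and (10) gives $\Delta_t\le d_{t-1}$.

If $t$ is bad, then $g_t=g_{t-1}$ comes from a sketch with horizon below $t$. Hence $g_t(v)=\max_{e=(u,v)}[g_{t-1}(u)+r^p_e]$ on $\mathcal S_t$. Let

$$a=\max_{e\in\mathcal E_t}(r^z_e-r^p_e)^+,\qquad b=\max_{e\in\mathcal E_t}(r^p_e-r^z_e)^+,$$

so that $a+b=\mu_t$. Then $\Delta_t\le a$, and (10) gives $d_t\le d_{t-1}+b$.

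In both cases, $\Delta_t+d_t\le d_{t-1}+\mu_t\mathbf 1\{t\text{ is bad}\}$. Summing and using Lemma 3(c) gives $\sum_t\Delta_t+d_T\le2\alpha\rho$. Therefore

$$\operatorname{Cert}(z,g)=f_T(s_T)+d_T+\sum_t\Delta_t-L(z)\le V(s_T)-L(z)+28\alpha\rho.$$

Since $V(s_T)-L(z)=\operatorname{Reg}(z)$, the proof is complete. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

The case $\rho_0=0$ is immediate. Otherwise, by (3) and Proposition 2, the output is within $28\alpha\rho$ of optimal in the rounded instance. This also holds when $\rho=0$. Undoing the rounding, and using (4) and $\rho_0\le2\,\mathrm{OPT}$, gives

$$\operatorname{Reg}(\widehat x)\le\mathrm{OPT}+2\alpha\rho_0+84\alpha\rho_0\le(1+172\alpha)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

The graph in Algorithm 1 is acyclic and has $n|\mathcal F|^2$ arcs. Lemma 1 therefore gives the running time. This proves Theorem 1.

For the corollary, Hoeffding's inequality shows that the constructed box contains the identified set with probability at least $1-\delta$. On this event, $\operatorname{Reg}_\infty\le\operatorname{Reg}$. Every reward vector in the box differs from one in the identified set only on $\mathcal C$, and by at most $2b_e$ at $e$. Hence

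$$\mathrm{OPT}\le\mathrm{OPT}_\infty+4\max_y\sum_{e\in y\cap\mathcal C}b_e.$$

Now apply Theorem 1. ∎

### A.7 Proof of Theorem 2

We use two published results.

- *PCP theorem with repetition* (Arora et al., 1998). For every $\gamma>0$, there are a constant $q$ and a polynomial-time map from Boolean formulas to lists of constraints, each on $q$ distinct $\pm1$ variables. If the formula is satisfiable, all constraints can be satisfied together. Otherwise at most a fraction $\gamma$ can.
- *Isolation* (Valiant and Vazirani, 1986). If a polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one, then NP = RP.

Take $\gamma=\varepsilon/4$. Given $N\ge2$ formulas, map them to constraint lists $\Psi_1,\dots,\Psi_N$ on disjoint sets of variables. Build the following MDP.

1. The learner chooses $i\in\{1,\dots,N\}$, with uncertain reward $\theta_i\in[0,1]$. Nature draws a uniform $j\in\{1,\dots,N\}$ and a uniform constraint $C$ of $\Psi_j$. The next state is $(i,j,C)$.
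2. The learner may *pass*, with reward zero. This leads to $(b,\sigma)$, where $b$ is a uniform variable of $C$ and $\sigma$ is an independent uniform sign. If $j=i$, the learner may instead name an assignment $a\in\{\pm1\}^q$ satisfying $C$, with reward $-N(q-1)$. This leads to $(b,a_b)$ for a uniform variable $b$ of $C$.
3. There is one action. Its reward is zero at $(b,-1)$ and $2Nq\,\xi_b$ at $(b,+1)$, where $\xi_b\in[-1,1]$ is uncertain.

This MDP has polynomial size and satisfies Assumption 2.1.

Over the last two periods, passing earns $N\sum_{b\in C}\xi_b$ in expectation. Naming $a$ earns an additional $N(\sum_{b\in C}a_b\xi_b-q+1)$. So choosing $i$ and always passing has value $\theta_i+F(\xi)$, where $F$ does not depend on $i$. The best value after choosing $i$ is $\theta_i+F(\xi)+G_i(\xi)$, where

$$G_i(\xi)=\mathbb E_{C\sim\Psi_i}\max\Big\{0,\ \max_{a\text{ satisfies }C}\sum_{b\in C}a_b\xi_b-q+1\Big\}.$$

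At a sign vector $\xi$, the expression inside the expectation is one if $\xi$ satisfies $C$ and zero otherwise. Since $G_i$ is convex, its maximum over the cube is the largest satisfiable fraction of $\Psi_i$.

Suppose exactly one formula, with index $i^*$, is satisfiable. Choosing $i^*$ and always passing shows that $\mathrm{OPT}\le1+\gamma$.

Consider any policy that chooses $i^*$ with probability $\pi$. Set $\theta_{i^*}=1$ and all other $\theta_i=0$. Let $\xi$ satisfy $\Psi_{i^*}$ and vanish on all other variables. The optimal value is $2+F(\xi)$, while the policy earns at most $2\pi+F(\xi)$. The policy returned by the assumed algorithm therefore satisfies

$$2(1-\pi)\le(2-\varepsilon)(1+\gamma)\le2-\varepsilon/2,\qquad\text{so}\qquad\pi\ge\varepsilon/4. \tag{11}$$

*Part (i).* Given a formula, apply the construction with $N=2$ to the two settings of its first variable. Keep the setting that the returned policy chooses. By (11), this preserves satisfiability when exactly one setting is satisfiable. It also does so when both are. Repeating for each variable and checking the final assignment decides satisfiability in polynomial time.

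*Part (ii).* Given a formula with exactly one satisfying assignment, maintain a list of at most $4/\varepsilon$ assignment prefixes that contains the correct one. Start from the empty prefix. Extend every prefix in both ways, and apply the construction to the resulting restricted formulas. Exactly one of them is satisfiable.

Keep the prefixes chosen with probability at least $\varepsilon/4$. At most $4/\varepsilon$ remain, and (11) shows that the correct one is among them. After all variables are fixed, checking the list finds the satisfying assignment. The isolation theorem then gives NP = RP. ∎
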